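# Chasing Spheres, Curves and Other Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question of which sets in Euclidean space can be chased online with a finite competitive ratio. We answer it for all families of connected smooth shapes of dimension at least two that are closed under isometries. No regularity is assumed at the boundary of a shape. Such a family can be chased if and only if all of its members are convex, or all of its members are spheres and affine subspaces. So convexity is necessary for solid bodies, but there is exactly one further maximal family, and subspace chasing is what the two have in common. For the new family we give a randomized $O(d)$-competitive algorithm and a deterministic $O(d^2)$-competitive algorithm in $d$ dimensions. We also show that dimension one is different: the congruent copies of any closed real-analytic curve can be chased.

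## 1 Introduction

We consider the following problem in the Euclidean space $\mathbb R^d$, $d\ge2$.

**Set Chasing:** A family $\mathcal F$ of nonempty closed sets is fixed in advance. The algorithm starts at the origin $p_0$ and receives requests $F_1,\dots,F_T\in\mathcal F$ one at a time. It serves $F_t$ by moving to a point $p_t\in F_t$, and it pays $\sum_t|p_t-p_{t-1}|$. It is *$c$-competitive* if its expected cost on every fixed sequence is at most $c\cdot\mathrm{Opt}+\beta$, where $\mathrm{Opt}$ is the offline optimum and $\beta$ is a constant. The family is *chaseable* if some randomized algorithm is $c$-competitive for a finite $c$. Our algorithms have $\beta=0$, and our impossibility results allow any $\beta$.

**Shapes:** A *shape* of dimension $m\ge2$ is the closure of a connected smooth embedded $m$-dimensional submanifold of $\mathbb R^d$. A *body* is a shape of dimension $d$, that is, the closure of an arbitrary connected open set. A *copy* of a set is its image under an isometry. A family is *invariant* if it contains all copies of its members. It need not be closed under scaling.

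**Sphere Chasing:** A *flat* is an affine subspace. A *sphere* is the set of points of a flat at a fixed positive distance from one of its points. A set is *round* if it is a sphere or a flat. In Sphere Chasing the requests are round sets of arbitrary radii and dimensions.

### 1.1 The History

Friedman and Linial [16] introduced Convex Body Chasing as a test case for a broader question: which geometric properties of a family make it chaseable? (See also the account in [4].) The test case is now well understood.

**Convex Sets:** [16] showed that convex sets in the plane are chaseable. Antoniadis et al. [1], whose paper is our starting point, gave a $2^{O(d)}$-competitive algorithm for flats. [9] obtained this bound for all convex sets, and [3, 19] improved it to $O(d)$. [12] proved a matching lower bound. Lines can be chased with ratio 3 [6], and $k$-dimensional convex sets with ratio $O(k)$ [2].

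**Nonconvex Sets:** The positive results that we know of concern unions of a bounded number of simple pieces. Sets of at most $k$ points are chaseable [11, 13, 15]. So are the requests of the CNN problem [20] and, by recent work, those of the generalized $k$-server problem [21, 22]. On the negative side, two servers cannot chase convex sets in the plane [10], and balls need not be chaseable in a doubling metric space [18]. We are not aware of an earlier competitive algorithm even for circles in the plane, or of an earlier converse to the theorem that convex bodies are chaseable.

### 1.2 Our Results

Our main result is Theorem 2:

> An invariant family of shapes is chaseable if and only if all of its members are convex or all of its members are round.

For example, in $\mathbb R^3$ the copies of a solid ellipsoid can be chased, but the copies of its surface cannot, unless it is a sphere. Hemispherical surfaces cannot be chased. Unit balls can be chased, and so can unit spheres, but not both together.

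In Section 2 we give two reductions. The first shows that, for an upper bound, it suffices to handle inputs with two cheap solutions that stay apart. The second transfers lower bounds between families.

In Section 3 we give an $O(d)$-competitive randomized algorithm for Sphere Chasing, which is the order of the optimal ratio for convex sets. We derandomize it at the loss of a factor $O(d)$.

In Section 4 we prove that nothing else is chaseable. It was observed in [16, 1] that nearly parallel hyperplanes act like cost functions in one dimension less. We apply this idea to curved sets. If a shape does not bend equally in all directions, then the resulting costs can be concentrated near any chosen point of a line, and no algorithm can cope with this.

In Section 5 we show that the copies of any closed real-analytic curve, such as an ellipse, are chaseable. This completes the classification of compact connected analytic manifolds without boundary.

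We use the following three known results.

**Fact A** [19]**.** Closed convex sets in $\mathbb R^n$ can be chased deterministically, from any starting point, at cost at most $n\cdot\mathrm{Opt}$.

**Fact B** [8]**.** On every $n$-point metric space, the randomized competitive ratio of the $(n-1)$-server problem is $\Omega(\log n)$.

Near any of its points, a submanifold is the graph over its tangent space of a map $B(x,x)+O(|x|^3)$, where $B$ is symmetric, bilinear and takes values in the normal space. The point is *umbilic* if $B(x,x)=|x|^2b$ for some vector $b$. Equivalently, $B(e,e')=0$ for all orthonormal $e,e'$.

**Fact C** (classical, see [14, Chapter 1])**.** A connected submanifold of dimension $m\ge2$ whose points are all umbilic lies in an $m$-dimensional round set.

## 2 Reductions

In this section we prove the reduction for upper bounds in Lemma 1, and the tools for lower bounds in Lemmas 2 to 4.

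Let $F_0=\{0\}$. The *work function* $w_t(x)$ is the length of a shortest path that starts at the origin, serves $F_1,\dots,F_t$, and ends at $x$. It is 1-Lipschitz and at least $|x|$, so the minima below are attained.

Call a request sequence *wide* if there are points $x_t,y_t\in F_t$, for $t=1,\dots,T$, such that
$$|x_t|\le3,\qquad |x_t-y_t|\ge\tfrac12,\qquad \sum_{t=2}^T\big(|x_t-x_{t-1}|+|y_t-y_{t-1}|\big)\le\tfrac1{150}.$$

**Lemma 1.** *Let $\mathcal F$ be closed under translations and scalings. Suppose that an online algorithm $A_W$ has expected cost at most $C\ge1$ on every wide sequence from $\mathcal F$. Then $\mathcal F$ has an $O(C)$-competitive algorithm, which is deterministic if $A_W$ is.*

*Proof.* Define
$$m_t=\min_{x\in F_t}w_t(x),\qquad q_t=\min_{y,y'\in F_t}\Big(w_t(y)+w_t(y')-\tfrac12|y-y'|\Big).$$
Two-point potentials such as $q_t$ are familiar from work function analyses [11, 20]. We have $0\le q_t\le2m_t$ and $m_T=\mathrm{Opt}$. The sequence $m_t$ is nondecreasing, and (2) below shows that $q_t$ is too. Let $\delta=1/300$.

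**Algorithm:** A phase begins at a time $s$ with the algorithm at a minimizer $z\in F_s$ of $w_s$. Let
$$g=2m_s-q_s,\qquad \Delta_t=(m_t-m_s)+(q_t-q_s).$$
While $\Delta_t<\delta g$, the request $F_t$ is served by a copy of $A_W$ started for this phase, using coordinates with origin $z$ and unit length $g$. At the first $t>s$ with $\Delta_t\ge\delta g$, the algorithm moves to a minimizer of $w_t$ in $F_t$, and a new phase begins.

**Analysis:** Fix $t>s$. Let $x_s,\dots,x_t$ be the end of an optimal solution for the first $t$ requests. The length of this part is $m_t-w_s(x_s)\le m_t-m_s$. Using the pair $(x_s,z)$ in the definition of $q_s$ gives $|x_s-z|\le2g+2(w_s(x_s)-m_s)$. Therefore
$$|x_j-z|\le2g+2(m_t-m_s)\qquad(s\le j\le t).\tag{1}$$
Let $(y_t,y_t')$ attain $q_t$, and trace optimal paths to these two points back to $y_s,y'_s\in F_s$. If these two pieces have total length $\Lambda$, then
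$$q_t=w_s(y_s)+w_s(y'_s)+\Lambda-\tfrac12|y_t-y_t'|\ \ge\ q_s+\tfrac12\Lambda.\tag{2}$$

Suppose that $\Delta_t<\delta g$. Then $\frac12|y_t-y'_t|\ge2m_t-q_t\ge(1-\delta)g$. So one of the two points, say $y_t$, is at distance at least $(1-\delta)g$ from $x_t$. By (2), the paths $(x_j)$ and $(y_j)$ have total length at most $2\delta g$. Hence they are at least $g/2$ apart throughout. By (1), $|x_j-z|\le3g$. So the input given to $A_W$ is wide, and serving it has expected cost at most $Cg$.

The last move of a phase can be routed through $z$. By (1), a phase that ends at time $t$ therefore has expected cost at most $2Cg+2g+2\Delta_t=O(C\Delta_t)$. These values $\Delta_t$ sum to at most $m_T+q_T\le3\,\mathrm{Opt}$. An unfinished last phase costs at most $Cg\le2C\,\mathrm{Opt}$. □

We turn to lower bounds. Let $\mu$ be a finitely supported distribution on request sequences. Let $\mathrm{on}(\mu)$ be the infimum of the expected costs of deterministic online algorithms, and let $\mathrm{opt}(\mu)$ be the expected optimum. A family is *hard* if for every $c$ it has such a distribution with $\mathrm{on}(\mu)>c\cdot\mathrm{opt}(\mu)$.

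For $\eta\in(0,1)$, an *$\eta$-gadget* for a closed set $Z$ is a request sequence $G_1,\dots,G_N$ with two properties.

- **(G1)** For every $z\in Z$ with $|z|\le1/\eta$, the sequence can be served by a path of length at most $\eta$ that starts and ends at $z$.
- **(G2)** If $x_i\in G_i$, $|x_i|\le1/\eta$ and $\mathrm{dist}(x_i,Z)\ge\eta$ for all $i$, then the path $x_1,\dots,x_N$ has length more than $1/\eta$.

**Lemma 2.** *Fix $\mu$ and $\tau>0$. If $\eta$ is small enough, and $\mu'$ is obtained by replacing each requested set by an $\eta$-gadget for it, then $\mathrm{on}(\mu')\ge\mathrm{on}(\mu)/3-\tau$ and $\mathrm{opt}(\mu')\le\mathrm{opt}(\mu)+\tau$.*

*Proof.* Let $T$ bound the length of the sequences $(Z_t)$ in the support of $\mu$, and let $R$ bound $2\sum_t\mathrm{dist}(0,Z_t)$. Take $1/\eta\ge R$. An optimal path stays within distance $R$ of the origin, so (G1) gives $\mathrm{opt}(\mu')\le\mathrm{opt}(\mu)+\eta T$.

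Given an algorithm $A'$ for $\mu'$, define $A$ as follows. On request $Z$, it feeds the gadget to $A'$. If the total cost of $A'$ is still at most $1/\eta$, then by (G2) $A'$ has passed within $\eta$ of some point of $Z$, and $A$ moves to this point. Otherwise $A$ returns to the origin and serves this and all later requests by round trips. These trips cost at most $R\le\mathrm{cost}(A')$. Thus $\mathrm{cost}(A)\le3\,\mathrm{cost}(A')+4\eta T$. □

The simplest gadgets force an intersection by repetition, as in [16].

**Lemma 3.** *Let $Z$ be finite and nonempty. Suppose that for every $z\notin Z$ with $|z|\le1/\eta$, some member of $\mathcal F$ contains $Z$ but not $z$. Then $Z$ has an $\eta$-gadget with requests from $\mathcal F$.*

*Proof.* By compactness there are members $G_1,\dots,G_k\supseteq Z$ and a number $\theta>0$ such that $\max_i\mathrm{dist}(x,G_i)\ge\theta$ whenever $|x|\le1/\eta$ and $\mathrm{dist}(x,Z)\ge\eta$. Repeat this list more than $1/(\eta\theta)$ times. A point of $Z$ pays nothing, and a path as in (G2) pays at least $\theta$ per repetition. □

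Say that $\mathcal F$ *simulates* a family $\mathcal Z$ if for every $\eta$, and any finitely many members of $\mathcal Z$, there is a scale $s>0$ such that each of these members has an $\eta$-gadget with requests from $\{sF:F\in\mathcal F\}$.

**Lemma 4.**

*(a) A family that simulates a hard family is hard.*

*(b) The nonempty finite subsets of an infinite set containing the origin form a hard family.*

*(c) A hard invariant family is not chaseable.*

*Proof.* Part (a) follows from Lemma 2, since scaling multiplies $\mathrm{on}$ and $\mathrm{opt}$ by the same factor.

For (b), take an $n$-point subset $P$ containing the origin. Chasing the sets $P\setminus\{p\}$ is the $(n-1)$-server problem on $P$, with the algorithm at the uncovered point. Suppose that $\mathrm{on}(\mu)\le c\cdot\mathrm{opt}(\mu)$ for all $\mu$. For every horizon, the minimax theorem gives a randomized algorithm with expected cost at most $c\cdot\mathrm{Opt}$. By compactness, one algorithm achieves this for all horizons. For large $n$ this contradicts Fact B.

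For (c), note that a hard family has a member $F\ne\mathbb R^d$. For any $r>0$, any two points of $\mathbb R^d$ are joined by steps of length $r$. So some point of $F$ is at distance exactly $r$ from a point outside $F$. By invariance and Lemma 3, the set $\{0\}$ has an $\eta$-gadget for every $\eta$.

Now let $\mathrm{on}(\mu)>6c\cdot\mathrm{opt}(\mu)$. Concatenate $N$ independent samples from $\mu$, each followed by the request $\{0\}$. This distribution has $\mathrm{on}\ge N\,\mathrm{on}(\mu)$ and $\mathrm{opt}\le2N\,\mathrm{opt}(\mu)$. Replace $\{0\}$ by a gadget, and let every other request be its own gadget. By Lemma 2 we obtain distributions over $\mathcal F$ for which $\mathrm{on}-c\cdot\mathrm{opt}$ is arbitrarily large. So no algorithm is $c$-competitive. □

## 3 Sphere Chasing

In this section we prove the following.

**Theorem 1.** *Sphere Chasing in $\mathbb R^d$ has a randomized $O(d)$-competitive algorithm and a deterministic $O(d^2)$-competitive algorithm. Every deterministic algorithm with $\beta=0$ has ratio $\Omega(d)$.*

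Stereographic projection turns round sets into sections of a fixed sphere by flats. The difficulty is that a flat may be nearly tangent to this sphere, and then a small move of the flat causes a much larger move of the section. On a wide sequence this does not happen, because every flat contains a long chord. We chase a point and a direction of such a chord separately.

*Proof.* By Lemma 1 it suffices to serve wide sequences at cost $O(d)$ and $O(d^2)$, respectively.

Let $n=d+1$, let $S$ be the unit sphere of $\mathbb R^n$, and let $\nu=(0,\dots,0,1)$. Write $[x]=\sqrt{1+|x|^2}$. The map $\varphi(x)=(2x,|x|^2-1)/[x]^2$ is a bijection from $\mathbb R^d$ to $S\setminus\{\nu\}$, and
$$|\varphi(x)-\varphi(y)|=\frac{2|x-y|}{[x][y]},\qquad|\varphi(x)-\nu|=\frac2{[x]}.\tag{3}$$
A round set is defined by equations of the form $a|x|^2+\langle b,x\rangle+c=0$. After division by $[x]^2$, these are affine equations in $\varphi(x)$. Hence $\varphi(F_t)=(A_t\cap S)\setminus\{\nu\}$ for a flat $A_t$. Let $L_t$ be the linear subspace parallel to $A_t$.

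Let $x_t,y_t$ witness that the input is wide, and put $X_t=\varphi(x_t)$ and $Y_t=\varphi(y_t)$. By (3), these two paths have total length at most $1/75$. Since $[x_t]\le4$ and $[y_t]\le4+|x_t-y_t|\le9|x_t-y_t|$, we also have $|X_t-Y_t|\ge\kappa:=1/18$. This has two consequences.

- The midpoints $(X_t+Y_t)/2$ lie in $A_t\cap B$, where $B$ is the ball of radius $\sqrt{1-\kappa^2/4}$ about the origin. Visiting them from the origin costs at most 2.
- The unit vectors $(X_t-Y_t)/|X_t-Y_t|$ lie in $L_t$ and form a path of length at most $18/75<1/4$.

Here and below we use that $v\mapsto v/|v|$ is $(1/r)$-Lipschitz on $\{|v|\ge r\}$.

**Chasing a point:** Apply Fact A to the sets $A_t\cap B$. This gives points $c_t\in A_t\cap B$ with total movement at most $2n$.

**Chasing a direction:** We use multiplicative weights with lazy resampling, as in [7, 17]. Fix a $\frac14$-net of $S$ with at most $9^n$ points, called experts. An expert $e$ is *alive* at time $t$ if $L_1,\dots,L_t$ can be served from $e$ at cost at most $1/2$. By the second consequence, some expert is alive throughout.

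While alive, $e$ runs the algorithm of Fact A from $e$ on the sets $\{v\in L_t:|v-e|\le\frac12\}$. It pays at most $n/2$ in total. Its weight $\omega_t(e)$ is $\exp(-\text{its cost so far})$ if it is alive, and 0 otherwise. Let $W_t=\sum_e\omega_t(e)$ and $h_t=1-W_t/W_{t-1}$. Then
$$\sum_th_t\le\ln(W_0/W_T)\le n\ln9+n/2\le3n.$$

Start with a uniformly random expert. At time $t$, keep the current expert $e$ with probability $\omega_t(e)/\omega_{t-1}(e)$, and otherwise draw a new one from $\omega_t/W_t$. By induction, the current expert has distribution $\omega_t/W_t$, and a new one is drawn with probability $h_t$. Let $u_t\in L_t$ be its position, normalized to unit length.

If the current expert moves a distance $m$, it is kept with probability $\exp(-m)$, and then $u_t$ moves at most $2m$. A new draw moves $u_t$ by at most 2. Since $m\exp(-m)\le1-\exp(-m)$,
$$\sum_t\mathbb E|u_t-u_{t-1}|\le\sum_t4h_t\le12n.\tag{4}$$

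**Returning to the sphere:** The line $c_t+\mathbb Ru_t$ lies in $A_t$ and meets $S$ in the points
$$P_t^\pm=c_t+\Big(-\langle c_t,u_t\rangle\pm\sqrt{\langle c_t,u_t\rangle^2+1-|c_t|^2}\Big)u_t.$$
Since $1-|c_t|^2\ge\kappa^2/4$, these points are at least $\kappa$ apart, and they are $O(1)$-Lipschitz functions of $(c_t,u_t)$.

Initially choose the sign whose point is farther from $\nu$. Keep the sign as long as its point is at distance at least $\kappa/4$ from $\nu$, and otherwise switch. A newly chosen point is at distance at least $\kappa/2$ from $\nu$, so it travels at least $\kappa/4$ before the next switch. A switch costs at most 2, and so switching increases the movement by only a constant factor.

The algorithm moves to the preimage under $\varphi$ of the chosen point, which lies in $F_t$. By (3), $\varphi^{-1}$ is bounded and $O(1)$-Lipschitz on the points at distance at least $\kappa/4$ from $\nu$. The cost is therefore
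$$O\Big(1+\sum_t|c_t-c_{t-1}|+\sum_t|u_t-u_{t-1}|\Big),\tag{5}$$
which has expectation $O(d)$.

**Derandomization:** For convex requests one can move to the expected position [5, 1]. Here the expected direction may vanish, so we use the second moment $M_t=\mathbb E[u_tu_t^{\mathsf T}]$. This matrix has trace 1, and its range is contained in $L_t$. By (4), $\sum_t\|M_t-M_{t-1}\|\le24n$ in operator norm.

Choose a unit top eigenvector $v$, so that $|M_tv|\ge1/n$. Keep $v$ while $|M_tv|\ge1/(2n)$, and otherwise choose again. Use $M_tv/|M_tv|$ in place of $u_t$. While $v$ is kept, this direction moves at most $2n\|M_t-M_{t-1}\|$ per step. A new choice costs at most 2, and $M_t$ travels at least $1/(2n)$ between choices. The total movement is at most $6n\cdot24n$, so (5) is $O(d^2)$.

**Lower bound:** Request the unit sphere. Then, $d-1$ times, intersect the last request with the linear hyperplane orthogonal to the algorithm's position. Each of these requests costs $\sqrt2$, and $\mathrm{Opt}=1$. □

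## 4 Shape Chasing

In this section we show in Lemmas 6, 7 and 8 that three kinds of families are hard, and then deduce the classification. We begin with a planar example.

**Lemma 5.** *The family consisting of the axis $L=\{x_2=0\}$ and the hyperbolas $H_{a,\epsilon}=\{(x_1-a)x_2=\epsilon\}$, for $a\in\mathbb R$ and $\epsilon>0$, is hard.*

*Proof.* By Lemma 4 it suffices to build an $\eta$-gadget for each finite nonempty $Z\subset L$. We identify $L$ with $\mathbb R$ and let $R=1/\eta$. For $h\in(0,1)$ and $\epsilon>0$ to be chosen, let $a_1,\dots,a_k$ be the points $a\in h\mathbb Z$ with $|a|\le R+1$ and $\mathrm{dist}(a,Z)\ge\eta/2$. A *sweep* is the sequence
$$L,\ H_{a_1,\epsilon},\ L,\ \dots,\ H_{a_k,\epsilon},\ L.$$

From a point of $Z$, a vertical round trip to each hyperbola costs at most $4\epsilon/\eta$. So a sweep costs at most $C\epsilon/h$, where $C=4(2R+3)/\eta$.

Now consider a path as in (G2) that begins a sweep at $x\in L$, and suppose that it travels at most $h$ during this sweep. For $1\le j\le\eta/(2h)$, the $j$-th grid point to the right of $x$ is one of the $a_i$. The path serves its hyperbola at distance at least $\epsilon/((j+1)h)$ from $L$. Hence every sweep costs at least $\min\{h,\ \sigma\epsilon/h\}$, where
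$$\sigma=\sum_{1\le j\le\eta/(2h)}\frac1{j+1}.$$

Choose $h$ so small that $\sigma>C/\eta^2$. Then choose $\epsilon$ so that $\sigma\epsilon/h\le h$ and $N=\eta h/(C\epsilon)$ is an integer. In $N$ sweeps a point of $Z$ pays at most $\eta$, while a path as in (G2) pays at least $\eta\sigma/C>1/\eta$. □

**Lemma 6.** *If the submanifold defining a shape $M$ has a point that is not umbilic, then the copies of $M$ form a hard family.*

*Proof.* We simulate the family of Lemma 5. Write $\mathbb R^d=\mathbb R^m\times\mathbb R^{d-m}$, and place $M$ so that near the origin it is the graph of $Q(x)+O(|x|^3)$, where $Q(x)=B(x,x)$ and $b:=B(e_1,e_2)\ne0$. Fix $\eta$ and let $R=1/\eta$.

**Nearly flat copies:** Let $U$ be an orthogonal map of $\mathbb R^m$, and let $\ell:\mathbb R^m\to\mathbb R^{d-m}$ be affine. For large $s$, there is a copy of $sM$ whose part in $\{(x,y):|x|,|y|\le R\}$ is the graph of a 1-Lipschitz function
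$$g(x)=\frac{Q(Ux)+\ell(x)}s+O(s^{-2}).\tag{6}$$
Indeed, on any fixed bounded region $sM$ is the graph of $Q(x)/s+O(s^{-2})$, with slope $O(1/s)$. Apply $U^{-1}$ to the first factor. Then apply the rotation $\exp(J/s)$, where $J(x,y)=(-\Lambda^{\mathsf T}y,\Lambda x)$ and $\Lambda$ is the linear part of $\ell$. This moves a point $(x,y)$ of the graph by $(0,\Lambda x/s)+O(s^{-2})$. Finally, translate by $(0,\ell(0)/s)$.

**Gadgets:** Take pairs $(U_i,\ell_i)$ for $i=1,\dots,k$, with copies $G_i$ and functions $g_i$ as in (6). Let $G_0=sM$, with function $g_0$. Put
$$P_i(x)=Q(U_ix)-Q(x)+\ell_i(x),\qquad Z=\{(x,0):P_1(x)=\dots=P_k(x)=0\}.$$
By compactness there is a $\theta>0$, independent of $s$, such that $\max_i|P_i(x)|\ge\theta$ whenever $|x|\le R$ and $\mathrm{dist}((x,0),Z)\ge\eta/2$. We claim that for all large $s$, the list $G_0,\dots,G_k$ repeated $\lceil4Rs/\theta\rceil$ times is an $\eta$-gadget for $Z$.

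For (G1), move vertically. Reaching $G_0$ and returning to $Z$ cost $O(1/s)$, and each repetition costs $O(s^{-2})$. The total is $O(1/s)$.

For (G2), suppose that a repetition begins at $(x,g_0(x))$. For large $s$ we have $\mathrm{dist}((x,0),Z)\ge\eta/2$, so $|g_i(x)-g_0(x)|\ge\theta/s-O(s^{-2})$ for some $i$. Since $g_i$ is 1-Lipschitz, reaching its graph costs at least half of this, which is at least $\theta/(3s)$. The total exceeds $R$.

**The line and the hyperbolas:** The pairs $(I,x_jb)$ for $j=3,\dots,m$ restrict $Z$ to the $(x_1,x_2)$-plane. Adding the pair $(I,x_2b)$ gives $Z=L$. To obtain $Z=H_{a,\epsilon}$, add instead the reflection $x_1\mapsto-x_1$ together with $\ell(x)=4(ax_2+\epsilon)b$. On the plane, the polynomial of this pair is $-4\big((x_1-a)x_2-\epsilon\big)b$. □

**Lemma 7.** *If a nonconvex shape $K$ lies in a flat of its own dimension, then the copies of $K$ form a hard family.*

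*Proof.* Let $U$ be the interior of $K$ within its flat. It is connected and dense in $K$, so it is not convex. Take two points of $U$ whose segment leaves $U$, and join them by a polygonal path in $U$ with the fewest edges. Its first three vertices $a,b,c$ satisfy $[a,b],[b,c]\subset U$ and $[a,c]\not\subset U$. Extend the two edges slightly beyond $a$ and $c$. This gives a triangle $\Delta$ with two sides in $U$ and an interior point outside $U$.

Choose coordinates $(\xi,\zeta)$ in the plane of $\Delta$ so that the third side lies on $\zeta=0$ and $\Delta$ lies above it. Let $q$ maximize $\zeta+\gamma\xi^2$ over the compact set $\Delta\setminus U$. For small $\gamma>0$, the point $q$ is interior to $\Delta$. The gradient at $q$ points into a closed half-plane bounded by the tangent to the level curve. On this half-plane, except at $q$ itself, the function is strictly larger than at $q$. So there is a closed half-disc $D$ with center $q$ such that $D\setminus\{q\}\subset U$. Since $q\notin U$, there are points of the flat outside $K$ arbitrarily close to $q$.

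Let $Z$ be a finite subset of a fixed line through the origin. Let $s$ be so large that the radius of $sD$ exceeds $1/\eta+\max_{p\in Z}|p|$, and let $z\notin Z$ with $|z|\le1/\eta$. Since $Z$ is collinear, it lies in a closed half-plane with $z$ on its boundary. So we can place a copy of $sK$ such that its half-disc has center $z$ and contains $Z$. A slight translation within its flat uncovers $z$ and keeps $Z$ covered. Lemmas 3 and 4 complete the proof. □

**Lemma 8.** *Suppose that an invariant family contains a shape $M$ lying in a sphere of its own dimension. Suppose that it also contains a shape $K$, possibly equal to $M$, that is a proper subset of a round set $S$ with the dimension of $K$. Then the family is hard.*

*Proof.* We first show that every circle of small enough radius $r$ is an intersection of copies of $M$. Let $m$ be the dimension of $M$. Near an interior point of $M$, cut its sphere by a hyperplane so as to obtain an $(m-1)$-dimensional sphere $\Sigma\subset M$ of radius $r$. Then $M$ and its mirror image in this hyperplane intersect exactly in $\Sigma$. Since $2\le m<d$, a great circle of $\Sigma$ is the intersection of the copies of $\Sigma$ that contain it.

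Next, take a point in the interior of $K$ relative to $S$, and the largest open ball of $S$ about this point that lies in $K$. The boundary of the ball contains a limit $q$ of points of $S\setminus K$. Since $\dim S\ge2$, for every small $r$ there is a circle of radius $r$ that passes through $q$ and otherwise lies in the open ball.

Fix such an $r$, a circle $C$ of radius $r$ through the origin, and a finite $Z\subset C$. For $z\notin C$, some copy of $M$ contains $Z$ but not $z$. For $z\in C\setminus Z$, place a copy of $K$ with $q$ at $z$ and $C\setminus\{z\}$ in its relative interior. A small isometry of its round set uncovers $z$ and keeps $Z$ covered. Lemmas 3 and 4 complete the proof. □

**Theorem 2.** *An invariant family of shapes in $\mathbb R^d$ is chaseable if and only if all of its members are convex or all of its members are round. In this case it has a randomized $O(d)$-competitive algorithm and a deterministic $O(d^2)$-competitive algorithm.*

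*Proof.* The algorithms are given by Fact A and Theorem 1. Conversely, let the family be chaseable. By Lemma 4(c) it is not hard. By Lemma 6 and Fact C, each member lies in a round set of its own dimension. If one of these round sets is a sphere, then by Lemma 8 every member equals its round set. Otherwise they are all flats, and by Lemma 7 every member is convex. □

## 5 Curve Chasing

In this section we give a sufficient condition for chaseability in Lemma 9, and verify it for analytic curves in Theorem 3. Intuitively, the condition says that two requests are unusually close to each other in only a bounded number of places.

Call $\mathcal F$ *$D$-thin* if for every $\eta>0$ there is a $K\ge2$ with the following property. For all $F,F'\in\mathcal F$ and $x\in F$, the set
$$\{y\in F:\ \mathrm{dist}(y,F')<\mathrm{dist}(x,F')/K\}\tag{7}$$
is covered by at most $D$ sets $E$, each with $\mathrm{diam}\,E\le\eta\cdot\mathrm{dist}(x,E)$.

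Sets of at most $D$ points form a $D$-thin family, and lines form a 1-thin family. Apart from the constants, the next lemma thus extends the analyses of the generalized work function algorithm for these two families in [11, 20].

**Lemma 9.** *Every $D$-thin family has a deterministic algorithm with a finite competitive ratio.*

*Proof.* Let $n=2^D$, $\epsilon=1/(4n)$, $\lambda=\epsilon^n/6$ and $\eta=\epsilon^n/(2n)$, and let $K$ correspond to $\eta$.

**Algorithm:** Move to a point $p_t\in F_t$ that minimizes $w_t(p)+\lambda|p-p_{t-1}|$.

By the triangle inequality,
$$w_t(p_t)\le w_t(y)+\lambda|y-p_t|\qquad(y\in F_t).\tag{8}$$
Let $h_t=\mathrm{dist}(p_{t-1},F_t)$. Comparing $p_t$ with the point of $F_t$ nearest to $p_{t-1}$ gives
$$w_t(p_t)+\lambda|p_t-p_{t-1}|\le w_{t-1}(p_{t-1})+2h_t.$$
So the cost is at most $(2/\lambda)\sum_th_t$. Since $h_1\le\mathrm{Opt}$, it remains to bound the terms with $t\ge2$.

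**Potential function:** Let $Y=(y_1,\dots,y_n)$ be a tuple of points, and let $1\le j\le n$. Let $S_j(Y,r)$ be the largest number of entries that can be colored with $j$ colors so that entries of equal color are more than $r$ apart. Define
$$V_j(Y)=\int_0^\infty\big(S_j(Y,r)-j\big)\,dr,\qquad V(Y)=\sum_{j=1}^n\epsilon^jV_j(Y).$$
If $Y'$ arises by moving one entry a distance $h$, then $S_j(Y',r)\ge S_j(Y,r+h)$. So $V_j$ is $n$-Lipschitz in each entry. Since $n\epsilon/(1-\epsilon)\le1/3$, the function $V$ is $\frac13$-Lipschitz in each entry. It is nonnegative, and it vanishes when all entries coincide. Put
$$\Psi_t(Y)=\sum_iw_t(y_i)-V(Y),\qquad\Phi_t=\min_{Y\in F_t^n}\Psi_t(Y).$$
Then $0\le\Phi_t\le n\cdot\mathrm{Opt}$. It suffices to show, for $t\ge2$, that
$$\Phi_t-\Phi_{t-1}\ge\min\Big\{\frac2{3K},\frac\lambda2\Big\}\,h_t.\tag{9}$$

**Analysis:** Trace a tuple attaining $\Phi_t$ back along optimal paths to a tuple $Y\in F_{t-1}^n$. Let $\Lambda$ be the total length of these $n$ steps. Then
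$$\Phi_t\ge\Psi_{t-1}(Y)+\tfrac23\Lambda.\tag{10}$$
If $\Lambda\ge h_t/K$, then (9) follows. Otherwise all entries of $Y$ lie in the set (7) for $F=F_{t-1}$, $F'=F_t$ and $x=p_{t-1}$. In particular they are at distance at least $h_t/2$ from $x$.

Use the covering to partition the entries into at most $D$ groups, and order the groups by their distance from $x$. Let $a_i$ be the size of the $i$-th group, and let $b_i=\sum_{k<i}a_k$. If $a_i\le b_i+1$ for all $i$, then $n\le2^D-1$, which is false. So some group has $a_i>j$, where $j=b_i+1$. Let $y$ be its entry nearest to $x$, and let $\rho=|x-y|$. This group has diameter at most $\eta\rho$, and fewer than $j$ entries of $Y$ are at distance less than $\rho$ from $x$.

We claim that replacing $y$ by $x$ increases $V$ by at least $2\lambda\rho$. First suppose that all entries of this group coincide with $y$.

- For $k\le j$, at most $k<a_i$ of these entries can be colored, so an optimal coloring need not use the one that is replaced. Hence $V_k$ does not decrease.
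- For $k=j$ and $r<\rho$, some color is missing from the entries within distance $r$ of $x$, and $x$ can be given this color. Hence $V_j$ increases by at least $\rho$.
- For $k>j$, the value $V_k$ decreases by at most $n\rho$.

So $V$ increases by at least $\frac23\epsilon^j\rho$. In general, collapse the group onto $y$ before the replacement, and restore its other entries afterwards. This changes the gain by at most $\frac23n\eta\rho=\frac13\epsilon^n\rho$. The remaining gain is at least $\frac13\epsilon^n\rho=2\lambda\rho$, as claimed.

By (8), the replacement increases $\sum_iw_{t-1}(y_i)$ by at most $\lambda\rho$. Thus $\Phi_{t-1}\le\Psi_{t-1}(Y)-\lambda\rho$. Together with (10) and $\rho\ge h_t/2$, this proves (9). □

**Theorem 3.** *Let $\Gamma\subset\mathbb R^d$ be an embedded closed real-analytic curve. Then the copies of $\Gamma$ can be chased deterministically, with a ratio that depends only on $\Gamma$.*

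*Proof.* We show that the copies form a thin family. We may assume that $F'=\Gamma$ and $F\ne\Gamma$. Let $\gamma$ be an analytic, constant-speed parametrization of $\Gamma$ by the unit circle in $\mathbb C$. It is bi-Lipschitz.

We claim that there are constants $C$ and $D\ge1$ such that every $F\ne\Gamma$ can be written as $g\Gamma$, for an isometry $g$, with
$$a\prod_{i=1}^k|u-\zeta_i|\ \le\ \mathrm{dist}(g\gamma(u),\Gamma)^2\ \le\ Ca\prod_{i=1}^k|u-\zeta_i|\qquad(|u|=1).\tag{11}$$
Here $a>0$, $k\le D$ and $\zeta_1,\dots,\zeta_k\in\mathbb C$ may depend on $F$.

The claim implies thinness. Let $x=g\gamma(u)$, and take $K$ so large that $\alpha=(C/K^2)^{1/D}<1$. If $g\gamma(v)$ lies in the set (7), then (11) gives $|v-\zeta_i|<\alpha|u-\zeta_i|$ for some $i$. Each of these discs has diameter $2\alpha/(1-\alpha)$ times its distance from $u$. This factor tends to 0 as $K$ grows, and $\gamma$ distorts it by only a constant.

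**Local factorization:** Let $H(\tau,u)\ge0$ be continuous, where $\tau$ is a parameter near $\tau_0$ and $u$ lies on the unit circle. Suppose that $H(\tau_0,\cdot)$ is not identically zero, and that $H$ is real-analytic near each zero $(\tau_0,u)$. By the identity theorem there are finitely many such zeros.

Write $u=e^{\mathrm i\theta}$. Near each zero, the Weierstrass preparation theorem expresses $H$ as a nonvanishing function times a monic polynomial in $\theta$ of fixed degree. For $\tau$ near $\tau_0$, its complex roots $\theta_j(\tau)$ are close to that zero, so $|\theta-\theta_j|$ is comparable to $|u-e^{\mathrm i\theta_j}|$ there. Away from the zeros, $H$ lies between positive constants. Thus $H(\tau,\cdot)$ satisfies bounds of the form (11), with the same $C$ and $k$ for all $\tau$ near $\tau_0$.

**Proof of the claim:** If $\mathrm{dist}(g\Gamma,\Gamma)\ge1$, then (11) holds with $k=0$ and $C=(1+\mathrm{diam}\,\Gamma)^2$. The remaining isometries lie in a compact set, so it suffices to treat a neighborhood of each isometry $g_0$. The function $\mathrm{dist}(\cdot,\Gamma)^2$ is analytic near $\Gamma$. So if $g_0\Gamma\ne\Gamma$, the local factorization applies to $H(g,u)=\mathrm{dist}(g\gamma(u),\Gamma)^2$.

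Otherwise $g_0$ lies in the closed subgroup $G$ of isometries that preserve $\Gamma$. Fix a linear complement of the Lie algebra of $G$ in the space of infinitesimal isometries. Every $g$ near $g_0$ has the form $\exp(s\omega)g'$, where $g'\in G$, $\omega$ is a unit vector in the complement, and $s$ is small. Then $g\Gamma=\exp(s\omega)\Gamma$. Consider
$$H(s,\omega,u)=s^{-2}\,\mathrm{dist}\big(\exp(s\omega)\gamma(u),\Gamma\big)^2.$$
This extends analytically to $s=0$, where it is the squared length of the component of the vector field $\omega$ normal to $\Gamma$ at $\gamma(u)$. If it vanished there for all $u$, the flow of $\omega$ would preserve $\Gamma$, contrary to the choice of $\omega$. So the local factorization applies at each parameter $(0,\omega)$. These parameters form a compact set, and the factor $s^2$ can be absorbed into $a$. This proves the claim, and Lemma 9 gives the theorem. □

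Analyticity cannot be replaced by smoothness. Take a smooth closed curve that contains a straight segment, and a second segment with bumps of width $4^{-j}$ and rapidly decreasing height at the positions $2^{-j}$. At a suitable scale, one bump removes an arbitrarily short open interval from an arbitrarily long straight piece. By Lemma 3 the copies of this curve simulate the finite subsets of a line, so they are not chaseable.

**Corollary 1.** *The copies of a body are chaseable if and only if the body is convex. The copies of a compact connected real-analytic submanifold of positive dimension without boundary are chaseable if and only if it is a curve or a sphere.*

*Proof.* The only round body is $\mathbb R^d$, which is convex. A compact manifold of positive dimension without boundary is neither convex nor a flat. Now apply Theorems 2 and 3. □

We leave open the deterministic ratio of Sphere Chasing, which lies between $\Omega(d)$ and $O(d^2)$, and the classification of disconnected or singular sets.

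## References

1. A. Antoniadis, N. Barcelo, M. Nugent, K. Pruhs, K. Schewior, and M. Scquizzato. Chasing convex bodies and functions. In *LATIN*, pages 68–81, 2016.
2. C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. In *Conference on Learning Theory*, 2020.
3. C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh. Chasing convex bodies with linear competitive ratio. *J. ACM*, 68(5), 2021.
4. N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh. Nested convex bodies are chaseable. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 1253–1260, 2018.
5. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX*, pages 96–109, 2015.
6. M. Bienkowski, J. Byrka, M. Chrobak, C. Coester, Ł. Jeż, and E. Koutsoupias. Better bounds for online line chasing. In *MFCS*, 2019.
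7. A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1):35–58, 2000.
8. S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *ACM Symposium on Theory of Computing*, 2023.
9. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively chasing convex bodies. In *ACM Symposium on Theory of Computing*, pages 861–868, 2019.
10. S. Bubeck, Y. Rabani, and M. Sellke. Online multiserver convex chasing and optimization. In *ACM-SIAM Symposium on Discrete Algorithms*, 2021.
11. W. R. Burley. Traversing layered graphs using the work function algorithm. *J. Algorithms*, 20(3):479–511, 1996.
12. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
13. C. Coester and A. Tudose. Chasing small sets optimally against adaptive adversaries. arXiv:2605.10927, 2026.
14. M. Dajczer and R. Tojeiro. *Submanifold Theory: Beyond an Introduction*. Springer, 2019.
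15. A. Fiat, D. P. Foster, H. J. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM J. Comput.*, 28(2):447–462, 1998.
16. J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.
17. S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*, 2010.
18. H. Papazov. The role of dimension in the online chasing problem. arXiv:2307.09350, 2023.
19. M. Sellke. Chasing convex bodies optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.
20. R. Sitters. The generalized work function algorithm is competitive for the generalized 2-server problem. *SIAM J. Comput.*, 43(1):96–125, 2014.
21. Generalized $k$-server is competitive on arbitrary metrics. arXiv:2612.37671.
22. A competitive algorithm for generalized $k$-server. arXiv:2612.40044.
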